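# Letting the Heavy Ball Coast: A Short Convergence Proof for GradMA

Claude

*Autonomous unpublished manuscript*

## Abstract

GradMA is a federated learning (FL) method that combines local steps, partial participation, server momentum and two corrections by quadratic programming (QP). Luo, Li, Lan and Gao proved its convergence in the smooth non-convex setting through six lemmas built around an auxiliary sequence. We give a proof of about one page, with no auxiliary sequence, no Lyapunov function and no unrolled recursion. Applying the smoothness inequality both forward and backward from the current iterate cancels the momentum exactly. Letting the iterates coast to rest after the last round then removes the boundary term. Under the original assumptions, the proof allows larger learning rates and gives a bound in which no coefficient exceeds the original one.

## 1. Introduction

In FL [2], a server trains a model from the updates of workers that keep their data private. The workers hold different data, and only some of them are active in each round. GradMA, proposed by Luo et al. [1], addresses both difficulties by adding two projections to federated averaging with server momentum (FedAvgM [3]). One corrects each local gradient, and the other corrects the server's momentum.

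The main theorem of [1] bounds the average squared gradient norm along the server iterates $x_t$. Its proof establishes descent at the extrapolated points

$$u_t=\frac{x_t-\beta_1x_{t-1}}{1-\beta_1},$$

although the gradients are computed near $x_t$. It must therefore control $\sum_t\|u_t-x_t\|^2$ and the resulting cross terms. It also averages entire local trajectories over the sampling of workers, which calls for several second-moment estimates and a long pairwise expansion.

We show that both parts can be avoided. Our contributions are the following.

- We treat momentum by one deterministic inequality, valid for arbitrary update directions and proved directly on the iterates (Lemma A.1).
- We recover the theorem of [1] at full strength from a sharper bound. Its three learning-rate conditions are replaced by two weaker ones that do not involve the numbers of workers (Theorem 2).
- Separately, we show that with two or more local steps, the assumed bound on the workers' QP error already forces every iterate to be nearly stationary (Proposition 1). The main proof does not use this fact.

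## 2. Related Work

**FL with Partial Participation and Momentum.** The mean-square drift recursion and the pairwise sampling expansion in [1] are of the kind used in [4, 5]. Sun et al. [6] analyze a general family of server momentum schemes, and Cheng et al. [7] study momentum inside the local steps. The QP correction comes from GEM [8], and a bounded QP error was assumed earlier by Esfandiari et al. [9]. We know of no proof of the GradMA theorem other than that of [1].

**Heavy-Ball Analysis.** The sequence $u_t$ is the usual tool for Polyak's heavy-ball method [10]. It appears in Ghadimi et al. [11], in the distributed analysis of Yu et al. [12], and in the Lyapunov functions of Liu et al. [13] and Defazio [14]. Wang and Yurtsever [15] also work with it, and obtain a non-convex bound for unbiased gradients without a Lyapunov function.

There are other routes. The classical energy $f(x_t)+c\|x_t-x_{t-1}\|^2$ [16] suits exact gradients but restricts the momentum parameter under noise [17]. Mai and Johansson [18] construct special Lyapunov functions. Défossez et al. [19] unroll the momentum and assume bounded gradients.

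The closest precedents for Lemma A.1 are [11, 14]. Both trade $\langle\nabla f(x_t),x_t-x_{t-1}\rangle$ for a difference of function values, within an argument on $u_t$. Here such a trade, together with coasting, replaces the argument on $u_t$. We have not seen this proof elsewhere.

**Biased Gradients.** Splitting an update into gradient, noise and bias, and absorbing the bias by a polarization identity, is standard; see Ajalloeian and Stich [20]. The variance formula for sampling without replacement (see, e.g., [21]) and the device of bounding a maximum by a fraction of itself are also standard. We claim no novelty for these tools and prove what we use.

## 3. Preliminaries

The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$, with $N\ge2$ workers. Fix learning rates $\eta_l,\eta_g>0$, parameters $\beta_1,\beta_2\in[0,1)$, and integers $I,T\ge1$ and $1\le S\le N$. For a matrix $M$, let $\mathrm{QP}(p,M)$ be the Euclidean projection of $p$ onto the cone $\{q:M^\top q\succeq0\}$.

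GradMA starts from a given $x_0$ and $\tilde m_0=0$. In round $t$, the server draws a set $\mathcal S_t$ of $S$ workers. As in the analysis of [1], the draw is uniform, without replacement, and independent of the past. Each worker $i\in\mathcal S_t$ sets $x^{(i)}_{t,0}=x_t$ and computes, for $0\le\tau<I$,

$$
g^{(i)}_{t,\tau}=\nabla f_i(x^{(i)}_{t,\tau}),\qquad
\tilde g^{(i)}_{t,\tau}=\mathrm{QP}\big(g^{(i)}_{t,\tau},G^{(i)}_{t,\tau}\big),\qquad
x^{(i)}_{t,\tau+1}=x^{(i)}_{t,\tau}-\eta_l\tilde g^{(i)}_{t,\tau}.\tag{1}
$$

Here $G^{(i)}_{t,\tau}=[\nabla f_i(x^{(i)}_{t,\tau-1}),\ \nabla f_i(x_t),\ x^{(i)}_{t,\tau}-x_t]$, and $x^{(i)}_{t,-1}$ is the worker's stored model. The server then computes

$$
m_{t+1}=\beta_1\tilde m_t+\frac{\eta_l}{S}\sum_{i\in\mathcal S_t}\sum_{\tau<I}\tilde g^{(i)}_{t,\tau},\qquad
\tilde m_{t+1}=\mathrm{QP}(m_{t+1},D),\qquad
x_{t+1}=x_t-\eta_g\tilde m_{t+1}.\tag{2}
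$$

The matrix $D$ stores past worker updates, discounted by $\beta_2$. As in [1], it enters the analysis only through Assumption 5 below.

We write $g_t=\nabla f(x_t)$, and $\mathbb E_t$ for expectation given $\mathcal S_0,\dots,\mathcal S_{t-1}$. There are finitely many sampling histories, so all expectations are finite.

## 4. Proposed Approach: GradMA as an Inexact Heavy Ball

### 4.1. Collecting the errors of a round

Define the normalized direction of round $t$ by

$$
h_t=\frac1{SI}\sum_{i\in\mathcal S_t}\sum_{\tau<I}\tilde g^{(i)}_{t,\tau}+\frac{\tilde m_{t+1}-m_{t+1}}{I\eta_l}.\tag{3}
$$

We split it as $h_t=g_t+\xi_t+b_t$, where

$$
\xi_t=\frac1S\sum_{i\in\mathcal S_t}\nabla f_i(x_t)-g_t,\qquad
b_t=h_t-\frac1S\sum_{i\in\mathcal S_t}\nabla f_i(x_t).\tag{4}
$$

The noise $\xi_t$ involves gradients at $x_t$ only. The bias $b_t$ contains the local drift and both QP errors. We bound it for every outcome of the sampling, so its correlation with $\xi_t$ never has to be computed.

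### 4.2. Cancelling momentum on the server side

Put $x_{-1}=x_0$ and $s_t=x_t-x_{t-1}=-\eta_g\tilde m_t$. By (2) and (3),

$$
s_{t+1}=\beta_1s_t-(1-\beta_1)\gamma h_t,\qquad s_0=0,\tag{5}
$$

where $\gamma=I\eta_g\eta_l/(1-\beta_1)$.

Expanding $f$ from $x_t$ to $x_{t+1}$ gives the linear term $\langle g_t,s_{t+1}\rangle$. Expanding it from $x_t$ back to $x_{t-1}$ gives $-\langle g_t,s_t\rangle$. With weights $1$ and $\beta_1$, these add up to a multiple of $\langle g_t,h_t\rangle$, and the function values telescope.

Stopping the sum at round $T$ would leave $f(x_T)-\beta_1f(x_{T-1})$, which a lower bound on $f$ alone does not control. In the analysis, we therefore continue (5) with zero input until the two values agree in the limit.

## 5. Convergence Results for GradMA

The assumptions are those of [1]. The last two are understood to hold at every step of every possible run.

**Assumption 1** (Lower bound). $f^*=\inf_xf(x)>-\infty$.

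**Assumption 2** (Smoothness). Each $f_i$ has an $L$-Lipschitz gradient, with $L>0$.

**Assumption 3** (Heterogeneity). $\|\nabla f_i(x)-\nabla f(x)\|\le\rho$ for all $i$ and $x$.

**Assumption 4** (Worker QP error). $\|\tilde g^{(i)}_{t,\tau}-g^{(i)}_{t,\tau}\|\le\varepsilon_l$.

**Assumption 5** (Server QP error). $\|\tilde m_{t+1}-m_{t+1}\|^2\le\varepsilon_g^2/(1-\beta_2)$.

We abbreviate $\Delta=f(x_0)-f^*$ and

$$
a=I\eta_lL,\qquad
\kappa=\frac{L\gamma}{1-\beta_1}=\frac{I\eta_g\eta_lL}{(1-\beta_1)^2},\qquad
\nu=\frac{N-S}{S(N-1)},\qquad
\delta=\frac{\varepsilon_g}{I\eta_l\sqrt{1-\beta_2}}.
$$

The result to be proved is the following.

**Theorem 1** (Luo et al. [1, Theorem 1]). *Let Assumptions 1–5 hold, and set*

$$
C_3=320I^2\eta_l^2L^2+\frac{64I\eta_g\eta_lL(1+40I^2\eta_l^2L^2)}{(1-\beta_1)^2}\,\frac{N-S}{S(N-1)},
$$

$$
C_1=8+C_3,\qquad
C_2=\frac{20\eta_gL}{(1-\beta_1)^2(1-\beta_2)I\eta_l}+\frac{8}{(1-\beta_2)I^2\eta_l^2}.
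$$

*Suppose that*

$$
\eta_l\le\frac1{\sqrt{160}\,LI},\qquad
\eta_g\eta_l\le\frac{(1-\beta_1)^2S(N-1)}{IL\big(\beta_1S(N-1)+4N(S-1)\big)},\qquad
C_3\le1,\tag{6}
$$

*where the middle condition is void if its denominator vanishes. Then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{8(1-\beta_1)\Delta}{I\eta_g\eta_lT}+C_1\varepsilon_l^2+C_2\varepsilon_g^2+C_3\rho^2.\tag{7}
$$

We obtain it from a stronger statement.

**Theorem 2.** *Let Assumptions 1–5 hold. If $a\le\frac15$ and $\kappa\le\frac13$, then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{8\Delta}{3\gamma T}+8\varepsilon_l^2+8\delta^2+8(a^2+\kappa\nu)\rho^2.\tag{8}
$$

Both theorems are proved in Appendix A. The parameter choice of [1] gives the rate stated there.

**Corollary 1.** *Let $\eta_l=1/(\sqrt TLI)$ and $\eta_g=\sqrt{S/I}$. Let Assumptions 1–5 hold with $\varepsilon_l=T^{-1/2}$ and $\varepsilon_g=I^{1/4}/(T^{3/4}S^{1/4}L)$. If $T\ge\max\{25,\ 9S/(I(1-\beta_1)^4)\}$, then*

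$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2=\mathcal O\Big(\sqrt{\frac I{ST}}+\frac1T\Big),
$$

*with a constant depending only on $L,\Delta,\rho,\beta_1,\beta_2$.*

Indeed, these choices give $a=T^{-1/2}$ and $\kappa=(1-\beta_1)^{-2}\sqrt{S/(IT)}$, so Theorem 2 applies. Both $1/(\gamma T)$ and $\delta^2$ are constant multiples of $\sqrt{I/(ST)}$, and $\nu\le1/S$.

## 6. Discussion

**Comparison of the proofs.** The table shows what replaces each part of the argument in [1].

| Task | Proof in [1] | Present proof |
|---|---|---|
| Momentum | Auxiliary sequence, double geometric sums for $\sum_t\lVert u_t-x_t\rVert^2$, separately weighted cross terms | Two smoothness inequalities, added and summed |
| Local steps and QP errors | Unrolled mean-square recursion and two second-moment lemmas | Triangle inequality and one maximum |
| Sampling | Pairwise expansion of local trajectories, balanced against a negative descent term | Variance of a sample mean at $x_t$ |

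The present proof also covers $\beta_1=0$ directly, since it never divides by $\beta_1$.

**Comments on Assumption 4.** The third constraint in (1) makes this assumption stronger than it appears.

**Proposition 1.** *Let Assumptions 2 and 4 hold for the update (1), with $I\ge2$ and $a\le\frac15$. Then $\|\nabla f(x_t)\|\le\frac32\varepsilon_l$ for all $0\le t<T$, on every run.*

The proof is in Appendix B. Since $C_1\ge8$, this gives a second proof of Theorem 1 when $I\ge2$. It also shows that, in this case, the hypothesis $\varepsilon_l=T^{-1/2}$ of Corollary 1 requires $x_0$ itself to be nearly stationary.

Appendix A makes no use of the form of the constraints. It therefore also covers cases outside Proposition 1: $I=1$, the server-only variant GradMA-S of [1] ($\varepsilon_l=0$), and FedAvgM ($\varepsilon_l=\varepsilon_g=0$).

## 7. Conclusions

We have derived the convergence theorem of GradMA from a deterministic heavy-ball inequality and an elementary estimate of the errors in one round. The argument keeps the original assumptions, widens the range of learning rates and sharpens the bound. The heavy-ball inequality places no condition on the update directions, so it also applies to other inexact methods with server momentum.

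## References

[1] K. Luo, X. Li, Y. Lan, M. Gao. GradMA: A gradient-memory-based accelerated federated learning with alleviated catastrophic forgetting. CVPR, 2023. arXiv:2302.14307.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] T.-M. H. Hsu, H. Qi, M. Brown. Measuring the effects of non-identical data distribution for federated visual classification. arXiv:1909.06335, 2019.

[4] S. Reddi et al. Adaptive federated optimization. ICLR, 2021.

[5] H. Yang, M. Fang, J. Liu. Achieving linear speedup with partial worker participation in non-IID federated learning. ICLR, 2021.

[6] J. Sun, X. Wu, H. Huang, A. Zhang. On the role of server momentum in federated learning. AAAI, 2024. arXiv:2312.12670.

[7] Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-IID federated learning simply and provably. arXiv:2306.16504, 2023.

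[8] D. Lopez-Paz, M. Ranzato. Gradient episodic memory for continual learning. NeurIPS, 2017.

[9] Y. Esfandiari et al. Cross-gradient aggregation for decentralized learning from non-IID data. ICML, 2021. arXiv:2103.02051.

[10] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. USSR Computational Mathematics and Mathematical Physics, 1964.

[11] E. Ghadimi, H. R. Feyzmahdavian, M. Johansson. Global convergence of the heavy-ball method for convex optimization. European Control Conference, 2015.

[12] H. Yu, R. Jin, S. Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. ICML, 2019. arXiv:1905.03817.

[13] Y. Liu, Y. Gao, W. Yin. An improved analysis of stochastic gradient descent with momentum. NeurIPS, 2020. arXiv:2007.07989.

[14] A. Defazio. Momentum via primal averaging: Theoretical insights and learning rate schedules for non-convex optimization. arXiv:2010.00406, 2020.

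[15] Z. Wang, A. Yurtsever. Generalized stochastic gradient descent with momentum methods for smooth optimization. arXiv:2602.23444, 2026.

[16] S. K. Zavriev, F. V. Kostyuk. Heavy-ball method in nonconvex optimization problems. Computational Mathematics and Modeling, 1993.

[17] B. Wang et al. Does momentum change the implicit regularization on separable data? arXiv:2110.03891, 2021.

[18] V. V. Mai, M. Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. ICML, 2020.

[19] A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. arXiv:2003.02395, 2020.

[20] A. Ajalloeian, S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[21] G. Malinovsky, K. Mishchenko, P. Richtárik. Server-side stepsizes and sampling without replacement provably help in federated optimization. arXiv:2201.11066, 2022.

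## Appendix

### A. Convergence Proof of GradMA

**Lemma A.1.** *Let Assumptions 1 and 2 hold. For arbitrary vectors $h_0,\dots,h_{T-1}$, the iterates defined by (5) satisfy*

$$
\sum_{t=0}^{T-1}\Big(\langle g_t,h_t\rangle-\kappa\|h_t\|^2\Big)\le\frac\Delta\gamma.
$$

*Proof.* Continue (5) with $h_t=0$ for all $t\ge T$. The steps $s_t$ then decay geometrically, so $\sum_t\|s_t\|^2$ is finite and $x_t$ has a limit $x_\infty$. Convexity of the squared norm gives

$$
\|s_{t+1}\|^2\le\beta_1\|s_t\|^2+(1-\beta_1)\gamma^2\|h_t\|^2 .
$$

Summing over $t\ge0$ and using $s_0=0$, we get

$$
\sum_{t\ge0}\|s_t\|^2\le\gamma^2\sum_{t<T}\|h_t\|^2.\tag{9}
$$

Since $f$ is $L$-smooth,

$$
\begin{aligned}
f(x_{t+1})-f(x_t)&\le\phantom{-}\langle g_t,s_{t+1}\rangle+\tfrac L2\|s_{t+1}\|^2,\\
f(x_{t-1})-f(x_t)&\le-\langle g_t,s_t\rangle+\tfrac L2\|s_t\|^2.
\end{aligned}
$$

Add $\beta_1$ times the second line to the first, use (5), and sum over $t\ge0$. As $x_{-1}=x_0$, the result is

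$$
(1-\beta_1)\big(f(x_\infty)-f(x_0)\big)\le-(1-\beta_1)\gamma\sum_{t<T}\langle g_t,h_t\rangle+\frac{(1+\beta_1)L}2\sum_{t\ge0}\|s_t\|^2.
$$

The left side is at least $-(1-\beta_1)\Delta$. By (9), the last term is at most $L\gamma^2\sum_{t<T}\|h_t\|^2$. Dividing by $(1-\beta_1)\gamma$ gives the claim. ∎

**Lemma A.2.** *Let Assumptions 2–5 hold and $a\le\frac15$. Then*

$$
\|b_t\|^2\le6\big(\delta^2+\varepsilon_l^2+a^2\rho^2+a^2\|g_t\|^2\big),\qquad
\mathbb E_t\xi_t=0,\qquad
\mathbb E_t\|\xi_t\|^2\le\nu\rho^2.
$$

*Proof.* For $i\in\mathcal S_t$, let $R_i=\max_{0\le\tau<I}\|\tilde g^{(i)}_{t,\tau}-\nabla f_i(x_t)\|$. By Assumption 3, each local step of worker $i$ has length at most $\eta_l(R_i+\rho+\|g_t\|)$. Hence, by Assumptions 4 and 2,

$$
R_i\le\varepsilon_l+L\max_{0\le\tau<I}\|x^{(i)}_{t,\tau}-x_t\|\le\varepsilon_l+a\big(R_i+\rho+\|g_t\|\big).
$$

Solve for $R_i$, using $1/(1-a)\le\frac54$. Then (3), (4) and Assumption 5 give

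$$
\|b_t\|\le\delta+\max_{i\in\mathcal S_t}R_i\le\delta+\tfrac54\big(\varepsilon_l+a\rho+a\|g_t\|\big).
$$

The first claim follows by Cauchy–Schwarz, since $1+3(\frac54)^2\le6$.

Next, the vectors $y_i=\nabla f_i(x_t)-g_t$, $1\le i\le N$, sum to zero. Thus $\mathbb E_t\xi_t=0$ and $\sum_{i\ne j}\langle y_i,y_j\rangle=-\sum_i\|y_i\|^2$. A given worker is sampled with probability $\frac SN$, and a given pair with probability $\frac{S(S-1)}{N(N-1)}$. Therefore

$$
\mathbb E_t\|\xi_t\|^2=\frac1{S^2}\Big(\frac SN-\frac{S(S-1)}{N(N-1)}\Big)\sum_{i=1}^N\|y_i\|^2=\frac\nu N\sum_{i=1}^N\|y_i\|^2\le\nu\rho^2.\qquad∎
$$

**Proof of Theorem 2.** Use $h_t=(g_t+b_t)+\xi_t$, the inequality $\|p+q\|^2\le\frac32\|p\|^2+3\|q\|^2$, and $\kappa\le\frac13$ to get

$$
\begin{aligned}
2\langle g_t,h_t\rangle&=\|g_t+b_t\|^2+\|g_t\|^2-\|b_t\|^2+2\langle g_t,\xi_t\rangle,\\
2\kappa\|h_t\|^2&\le\|g_t+b_t\|^2+6\kappa\|\xi_t\|^2.
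\end{aligned}
$$

Subtract and take expectations. The vector $g_t$ is determined before $\mathcal S_t$ is drawn, so $\mathbb E\langle g_t,\xi_t\rangle=0$. Lemma A.2 and $1-6a^2\ge\frac34$ then yield

$$
2\,\mathbb E\big[\langle g_t,h_t\rangle-\kappa\|h_t\|^2\big]\ge\tfrac34\,\mathbb E\|g_t\|^2-6\big(\varepsilon_l^2+\delta^2+(a^2+\kappa\nu)\rho^2\big).
$$

By Lemma A.1, applied to each run, the left sides for $0\le t<T$ sum to at most $2\Delta/\gamma$. Summing and multiplying by $\frac4{3T}$ gives (8). ∎

**Proof of Theorem 1.** Since $1-\nu=\frac{N(S-1)}{S(N-1)}$, the conditions (6) read

$$
a\le\frac1{\sqrt{160}},\qquad
\kappa\big(\beta_1+4(1-\nu)\big)\le1,\qquad
C_3=320a^2+64\kappa\nu(1+40a^2)\le1.
$$

Hence $a<\frac15$ and $\kappa=\kappa(1-\nu)+\kappa\nu\le\frac14+\frac1{64}<\frac13$, so (8) holds. The right side of (7) equals

$$
\frac{8\Delta}{\gamma T}+(8+C_3)\varepsilon_l^2+(8+20\kappa)\delta^2+C_3\rho^2,
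$$

which is at least the right side of (8), term by term. ∎

### B. Proof of Proposition 1

Fix $t$ and $i\in\mathcal S_t$, and write $p_\tau=g^{(i)}_{t,\tau}$ and $\tilde p_\tau=\tilde g^{(i)}_{t,\tau}$. Every non-negative multiple of $\tilde p_0$ is feasible for the QP at $\tau=0$, so optimality gives $\langle p_0-\tilde p_0,\tilde p_0\rangle=0$.

At $\tau=1$, the third column of $G^{(i)}_{t,1}$ is $-\eta_l\tilde p_0$, so $\langle\tilde p_1,\tilde p_0\rangle\le0$. By Assumptions 2 and 4,

$$
\|\tilde p_0\|^2=\langle p_0,\tilde p_0\rangle\le\langle p_0-\tilde p_1,\tilde p_0\rangle\le\big(L\eta_l\|\tilde p_0\|+\varepsilon_l\big)\|\tilde p_0\|.
$$

Since $L\eta_l=a/I\le\frac1{10}$, we obtain $\|\tilde p_0\|\le\frac{10}9\varepsilon_l$. Consequently,

$$
\|\nabla f_i(x_t)\|^2=\|\tilde p_0\|^2+\|p_0-\tilde p_0\|^2\le\tfrac{181}{81}\varepsilon_l^2\le\tfrac94\varepsilon_l^2.
$$

The point $x_t$ is fixed before $\mathcal S_t$ is drawn, and every worker belongs to some possible $\mathcal S_t$. The bound therefore holds for all $i$, and averaging gives $\|\nabla f(x_t)\|\le\frac32\varepsilon_l$. ∎
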